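# A Complete Calculus for Compositional Inference on Marginally Deterministic Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Many probabilistic and causal queries are compositions of marginalization, instantiation, products and powers. The MD-calculus of Wang and Kwiatkowska (2023) gives sufficient conditions for evaluating such a composition in polynomial time on probabilistic circuits. In this paper, we give a condition that is both sufficient and necessary. We rewrite the query into a normal form and check whether each remaining power is *guarded* by marginal determinism. If so, the query is computable in polynomial time. If not, it has no polynomial-time algorithm unless the Exponential Time Hypothesis fails. This dichotomy holds for positive circuits with nested marginal determinisms. It allows compositions of any depth, any rational exponents, and repeated use of the same circuit. As an application, we determine exactly when the backdoor, frontdoor and extended napkin formulae are tractable.

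## 1 INTRODUCTION

Probabilistic circuits (PCs) represent distributions as graphs of sums and products (Choi et al., 2020). The queries that a circuit can answer efficiently depend on its structure. For example, the standard algorithm for products needs a shared variable decomposition, and the one for reciprocals needs determinism. Advanced queries, including the estimands of causal inference, chain several such operations together.

Wang and Kwiatkowska (2023) showed how to track *marginal determinism* through such a chain. Their main theorem, the MD-calculus, is a set of sound rules for marginalization, instantiation, products and powers. However, neither it nor its later refinement (Wang et al., 2024) says what happens when the rules fail. The query may be written badly, the rules may be too weak, or the query may be hard.

In this paper, we decide between these alternatives for every composition of the four operations, on positive circuits with nested marginal determinisms. For a single input circuit the answer is short. After cancellations, consider each power whose exponent is not a natural number and whose base depends on some variable. The circuit must be $\mathbf Q$-deterministic for a set $\mathbf Q$ that contains the variables on which the base depends, and none of the variables summed inside it.

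Our first contribution is a normal form for queries, together with a proof that no further cancellation can occur in it. This is the main obstacle to a lower bound. In a causal estimand the same circuit appears in numerators and denominators, so hard subexpressions might cancel one another.

Next, we prove the dichotomy (Theorem 1). The algorithm covers queries that the MD-calculus cannot derive. The lower bound, which assumes the Exponential Time Hypothesis (ETH), rules out every algorithm, including those that do not evaluate the query operation by operation.

Finally, we characterize the queries that *some* nested choice of marginal determinisms makes tractable, and apply our results to causal inference.

### 1.1 Related Work

**Compositional Inference.** Shen et al. (2016) and Vergari et al. (2021) give algorithms and hardness results for individual circuit operations. Wang and Kwiatkowska (2023) handle powers that follow marginalizations, and prove that backdoor adjustment is #P-hard for structured deterministic circuits. Wang et al. (2024) extend the approach to semirings and speed up backdoor and frontdoor adjustment. In these works, the conditions for general compositions are sufficient only, and the lower bounds concern particular queries. Our algorithm adapts their product and power constructions.

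**Normal Forms and Dichotomies.** Wang et al. (2020) give a canonical form for sum-product expressions without division, and Tikka and Karvanen (2017) simplify causal estimands using the causal graph. Our theorem is similar in spirit to the dichotomy of Dalvi and Suciu (2012) for probabilistic databases. Its proof borrows three ideas:

- the linear independence of homomorphism counts (Lovász, 2012);
- the isolation of one summand by tensor products (Chen and Mengel, 2016; Curticapean et al., 2017), using Dedekind's lemma as in Bressan et al. (2023);
- the kernel of a rayless graph (Schmidt, 1983), of which we use a finite version.

## 2 PRELIMINARIES

**Notation.** Bold capitals denote sets of discrete variables, $val(\mathbf V)$ is the set of assignments to $\mathbf V$, and $\mathbb N=\{0,1,2,\dots\}$.

We use circuits in the layered form of Wang and Kwiatkowska (2023, Appendix B).

**Definition 1 (Circuit).** A *vtree* over $\mathbf V$ is a rooted binary tree whose leaves carry disjoint, possibly empty, sets with union $\mathbf V$. The *scope* of a vtree node is the union of the sets below it. A PC *respecting* the vtree has a layer of sum nodes at each vtree node $m$, with a single sum node at the root. Sum nodes have non-negative rational weights. If $m$ is a leaf, their children are non-negative tables over the scope of $m$. Otherwise, each child is a product of two sum nodes, one from the layer at each child of $m$. The PC is *positive* if the function at its root is positive everywhere.

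**Definition 2 (Marginal Determinism).** The $\mathbf Q$-*support* of a node consists of the assignments to $\mathbf Q$ that extend to an assignment at which the node is positive. A PC is $\mathbf Q$-*deterministic* if, for every sum node whose scope meets $\mathbf Q$, the children have pairwise disjoint $\mathbf Q$-supports.

A query refers to a fixed number of *blocks*, such as treatments, outcomes and covariates. The blocks partition $\mathbf V$, and each may contain arbitrarily many variables.

**Definition 3 (Pipeline, Specification).** A *pipeline* is an expression built from inputs $f,g,\dots$, each a function of $\mathbf V$, by four operations:

- `MARG` sums out a union of blocks;
- `INST` fixes blocks to named *constants*;
- `PROD` multiplies two functions pointwise;
- `POW` raises a function to a fixed rational exponent.

Inputs and constants may be reused. A *specification* $\mathcal S$ assigns to each input $f$ a family $\mathcal S(f)$ of unions of blocks. It is *nested* if any two sets in $\bigcup_f\mathcal S(f)$ are comparable by inclusion.

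Nested specifications can represent every distribution, using a decision tree that reads the variables in a suitable order. In contrast, incomparable marginal determinisms can conflict with full support (Wang and Kwiatkowska, 2023, Proposition 1).

**Problem 1 (Evaluation).** Fix a pipeline and a specification. An instance consists of:

- a vtree, a partition of $\mathbf V$ into the blocks, and values for the constants;
- for each input $f$, a positive PC that respects the vtree and is $\mathbf Q$-deterministic for all $\mathbf Q\in\mathcal S(f)$;
- a precision $b$, in unary.

The task is to return a PC, respecting the vtree restricted to the remaining variables, that equals the pipeline's output up to relative error $2^{-b}$ at every point. If no variables remain, this is a number. The pipeline is *tractable* for $\mathcal S$ if this can be done in polynomial time.

ETH states that, for some $\delta>0$, 3-SAT on $n$ variables cannot be solved in time $O(2^{\delta n})$. It implies the same for 3-colouring of $n$-vertex graphs (Impagliazzo et al., 2001). Splitting the vertices into $k$ groups reduces 3-colouring to finding a $k$-clique among at most $k3^{\lceil n/k\rceil}$ vertices. Hence ETH implies the following, which is all that we use.

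> $(\ast)$ There is no constant $c$ such that, for every fixed $k$, a $k$-clique in an $N$-vertex graph can be detected in time $O(N^c)$.

## 3 A NORMAL FORM FOR COMPOSITIONAL QUERIES

In this section, we remove all cancellations from a pipeline. Proofs are in Appendix A.

### 3.1 Terms

An *index* is a symbol ranging over $val(\mathbf B)$ for one block $\mathbf B$. Several indices may share a block, as $\mathbf X$ and $\mathbf X'$ do in the frontdoor formula. An *atom* is an input applied to one index or constant from each block. A *term* is an expression

$$
t=\mathbb E_I\big[a_1\cdots a_p\; s_1^{\beta_1}\cdots s_q^{\beta_q}\big].
$$

Here the $a_i$ are atoms, the $s_j$ are terms, the $\beta_j$ are rational, and $\mathbb E_I$ averages uniformly over a set $I$ of indices, which it *binds*. The factors $s_j^{\beta_j}$ are *powers*, with *bases* $s_j$. Unbound indices are *free*, and a term without free indices is *closed*. Constants are not indices. The *depth* of a term is the largest number of nested powers in it.

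We keep bound indices distinct, and identify terms that differ only in the order of factors or the names of bound indices. Products and averages of terms are again terms, after moving the bound indices to the front. Thus every pipeline is a term, up to a known factor $\prod_{\mathbf B}|val(\mathbf B)|^{n_{\mathbf B}}$ with rational $n_{\mathbf B}$, which we ignore.

The *graph* of $t$ has the indices in $I$ and the $p+q$ factors as nodes. It joins each index to the factors in which it occurs. Deleting a set $J\subseteq I$ leaves connected components. Each component, averaged over the indices it contains, is a term that we call a *$J$-piece*. So $t$ is the average over $J$ of the product of its $J$-pieces. A term is *prime* if its graph is nonempty, connected, and not a single power.

### 3.2 Normal Terms

**Definition 4 (Normal Term).** The term $t$ is *normal* if:

- **(N1)** every index in $I$ occurs in a factor;
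- **(N2)** every base $s_j$ is a normal prime, and $\beta_j\notin\mathbb N$;
- **(N3)** for each $j$, if $J$ is the set of indices of $I$ occurring in $s_j$, then no $J$-piece other than $s_j^{\beta_j}$ is $s_j$ or a power with base $s_j$.

To normalize a term, first normalize its bases. Then apply the following rules as long as possible.

- **(R1)** Delete an index of $I$ that occurs in no factor.
- **(R2)** If a base is not prime, distribute its exponent over its $\emptyset$-pieces, using $(s^\gamma)^\beta=s^{\gamma\beta}$.
- **(R3)** If $\beta_j\in\mathbb N$, replace $s_j^{\beta_j}$ by a product of $\beta_j$ copies of $s_j$.
- **(R4)** If a piece $s_j$ or $s_j^\gamma$ violates (N3), delete it and add $1$ or $\gamma$, respectively, to $\beta_j$.

**Proposition 1 (Normalization).** *This procedure terminates in a normal term that has the same value on all positive inputs.*

**Examples.** Write marginals of an input $p$ in the usual way. In $\sum_{\mathbf Z}p(\mathbf Z\mid\mathbf X)\,p(\mathbf Y\mid\mathbf X,\mathbf Z)$, the power $p(\mathbf X,\mathbf Z)^{-1}$ absorbs the piece $p(\mathbf X,\mathbf Z)$ and disappears. In the backdoor formula $\sum_{\mathbf Z}p(\mathbf Z)\,p(\mathbf Y\mid\mathbf X,\mathbf Z)$ there is no such piece, so the power remains.

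### 3.3 Absence of Further Cancellation

A *diagram* is a term without powers in which every bound index occurs. Write $|H|$ for the number of atoms of a diagram $H$. Write $H\sqsubseteq H'$ if $H$ is obtained from $H'$ by deleting atoms and then unused indices.

Replacing every input by $1+\psi$ and expanding gives a formal series of diagrams $[\![t]\!]=\sum_H c_H(t)H$. It is defined by

$$
[\![a]\!]=1+a,\qquad [\![st]\!]=[\![s]\!]\,[\![t]\!],\qquad [\![s^\beta]\!]=\sum_{n\ge0}\binom{\beta}{n}([\![s]\!]-1)^n,\qquad [\![\mathbb E_I t]\!]=\mathbb E_I[\![t]\!],
$$

where $\mathbb E_I$ binds, in each diagram, those indices of $I$ that occur in it.

For $k\ge1$, the *unfolding* $U_k(t)$ is the diagram obtained by recursively replacing every power $s^\beta$ with $k$ copies of $U_k(s)$.

**Proposition 2 (Non-Cancellation).** *If $t$ is normal, then for every $k$ there is a diagram $H\sqsupseteq U_k(t)$ with $c_H(t)\neq0$. Moreover, two normal terms that agree on all positive inputs are equal.*

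We may therefore speak of *the* normal form of a pipeline.

## 4 A COMPLETE CALCULUS FOR COMPOSITIONAL INFERENCE

### 4.1 The Forward Problem

The forward problem asks whether a pipeline is tractable for a given specification. A single rule, applied to the normal form, answers it.

**Definition 5 (Guard).** Let $s^\beta$ be a power occurring at any depth in $t$. Let $a$ be an atom of an input $f$ occurring at any depth in $s$. A set $\mathbf Q\in\mathcal S(f)$ *guards* $a$ in $s$ if:

1. $\mathbf Q$ contains the blocks of all free indices of $s$; and
2. no argument of $a$ from a block of $\mathbf Q$ is an index bound in $s$.

The term $t$ is *guarded* by $\mathcal S$ if, in every base that has a free index, every atom has a guard.

**Theorem 1 (Dichotomy).** *Fix a pipeline with normal form $t$, and a specification $\mathcal S$.*

1. *If $t$ is guarded by $\mathcal S$, then the pipeline is tractable for $\mathcal S$.*
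2. *If $\mathcal S$ is nested and $t$ is not guarded by $\mathcal S$, then the pipeline is not tractable for $\mathcal S$, unless ETH fails. This holds even when all variables are binary.*

Part 1 is proved in Appendix B. A guard ensures that the free indices of a base determine which edge each atom takes at the relevant sum nodes, so the power can be applied to the weights.

Part 2 is proved in Appendix C. By Proposition 2, the expansion of an unguarded term contains $k$ linked copies of an unguarded atom. Each copy can choose its own branch of the circuit. We isolate these copies and make their choices range over the $k$-tuples of vertices of a graph.

For a single input and a nested specification, it suffices to test the smallest set that contains the free blocks of a base. The criterion then reads as follows.

> For every base with a free index, some $\mathbf Q\in\mathcal S$ contains the blocks of all its free indices and the block of none of its bound indices.

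**Examples.** The term $\big(\sum_{\mathbf Y}p(\mathbf X,\mathbf Y)\,p(\mathbf x,\mathbf Y)\big)^{-1}$, with $\mathbf x$ a constant, is guarded by $\mathbf X$-determinism alone. The MD-calculus cannot derive this. Its product rule certifies $\mathbf Q$-determinism only when $\mathbf Q$ is contained in, or contains, the shared variables. Here $\mathbf Q=\mathbf X$, while the shared variables are $\mathbf Y$. Thus the criterion adds tractable cases even when nothing cancels.

### 4.2 The Backward Problem

The backward problem asks for a specification that makes a given pipeline tractable. Define the *precedence graph* of a normal term on the set of blocks. It has an arc $\mathbf B\to\mathbf B'$ whenever some base has a free index from $\mathbf B$ and binds, at any depth, an index from $\mathbf B'$. Loops count as cycles.

**Corollary 1 (Backward Problem).** *Assume ETH. A pipeline is tractable for some nested specification if and only if the precedence graph of its normal form is acyclic.*

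*Proof.* Suppose that a nested specification guards the term. Order the blocks so that all its sets are initial segments. Each arc $\mathbf B\to\mathbf B'$ comes from an atom whose guard contains $\mathbf B$ but not $\mathbf B'$, so every arc points strictly forward.

Conversely, take a topological order and give every input all initial segments. The segment ending at the last free block of a base guards all atoms of that base. Both directions now follow from Theorem 1. ∎

**Examples.** The sum $\sum_{\mathbf X,\mathbf Y}p(\mathbf X,\mathbf Y)^2/(p(\mathbf X)p(\mathbf Y))$, which defines the $\chi^2$ measure of dependence, has arcs $\mathbf X\to\mathbf Y$ and $\mathbf Y\to\mathbf X$. Under ETH, no nested specification makes it tractable.

## 5 APPLICATION: CAUSAL INFERENCE

We now consider the three estimands studied by Wang and Kwiatkowska (2023); see Pearl (2009) for background. The blocks are the sets named in each formula, together with one block for all other variables.

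$$
\begin{aligned}
\text{Backdoor:}\quad&\sum_{\mathbf Z}p(\mathbf Z)\,p(\mathbf Y\mid\mathbf X,\mathbf Z),\\
\text{Frontdoor:}\quad&\sum_{\mathbf Z}p(\mathbf Z\mid\mathbf X)\sum_{\mathbf X'}p(\mathbf X')\,p(\mathbf Y\mid\mathbf X',\mathbf Z),\\
\text{Extended napkin:}\quad&\sum_{\mathbf K}\Big(\sum_{\mathbf X',\mathbf Y'}G(\mathbf X',\mathbf Y',\mathbf K)\Big)\frac{G(\mathbf X,\mathbf Y,\mathbf K)}{G(\mathbf X,\mathbf K)}.
\end{aligned}
$$

Here $G(\cdot,\mathbf K)=\sum_{\mathbf W}p(\cdot\mid\mathbf K,\mathbf z,\mathbf W)\,p(\mathbf W,\mathbf K)$ for a constant $\mathbf z$. The treatment is either left free or fixed to a constant $\mathbf x$.

**Corollary 2 (Causal Estimands).** *Assume ETH and let $\mathcal S$ be nested. Each estimand is tractable exactly under the condition in the table.*

| Estimand | Treatment | Bases with a free index | $\mathcal S$ must contain |
|---|---|---|---|
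| Backdoor | free | $p(\mathbf X,\mathbf Z)$ | $\mathbf X\cup\mathbf Z$ |
| Backdoor | fixed | $p(\mathbf x,\mathbf Z)$ | $\mathbf Z$ or $\mathbf X\cup\mathbf Z$ |
| Frontdoor | free | $p(\mathbf X)$, $p(\mathbf X',\mathbf Z)$ | $\mathbf X$ and $\mathbf X\cup\mathbf Z$ |
| Frontdoor | fixed | $p(\mathbf X',\mathbf Z)$ | $\mathbf X\cup\mathbf Z$ |
| Ext. napkin | fixed | $p(\mathbf K,\mathbf z,\mathbf W)$, $G(\mathbf x,\mathbf K)$ | $\mathbf K$, and either $\mathbf K\cup\mathbf W$ or $\mathbf K\cup\mathbf W\cup\mathbf Z$ |
| Ext. napkin | free | $p(\mathbf K,\mathbf z,\mathbf W)$, $G(\mathbf X,\mathbf K)$ | never tractable |

*Proof.* Write conditionals as quotients. Rule (R4) applies only to the bracket in the napkin formula, which reduces to $p(\mathbf K)$. The remaining bases with a free index are those listed. The base $G(\cdot,\mathbf K)$ binds an index from every block except $\mathbf K$, because it contains $\sum_{\mathbf W}$ and $p(\mathbf W,\mathbf K)$. Now apply the single-input criterion. In the last row, $G(\mathbf X,\mathbf K)$ has both a free and a bound index from $\mathbf X$, so it cannot be guarded. ∎

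The first five conditions were known to be sufficient, and we find that none can be weakened. For the last row, Wang and Kwiatkowska (2023) observed that their rules do not apply. Corollary 2 shows that no other algorithm succeeds either.

## 6 CONCLUSION

We have replaced the sufficient conditions of the MD-calculus with an exact and decidable criterion, for positive circuits with nested marginal determinisms. Several questions remain.

- Our lower bound assumes ETH. We have not shown that every unguarded pipeline is #P-hard.
- The bound is a worst case over vtrees, so particular vtrees may allow more.
- We have not classified non-nested specifications or circuits with zeros.
- We have not classified pipelines containing maximization or logarithms, the two operations for which the MD-calculus has no propagation rule.

## References

Bressan, M., Lanzinger, M., and Roth, M. (2023). The complexity of pattern counting in directed graphs, parameterised by the outdegree. *STOC*.

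Chen, H. and Mengel, S. (2016). Counting answers to existential positive queries: A complexity classification. *PODS*.

Choi, Y., Vergari, A., and Van den Broeck, G. (2020). Probabilistic circuits: A unifying framework for tractable probabilistic models. Technical report.

Curticapean, R., Dell, H., and Marx, D. (2017). Homomorphisms are a good basis for counting small subgraphs. *STOC*.

Dalvi, N. and Suciu, D. (2012). The dichotomy of probabilistic inference for unions of conjunctive queries. *Journal of the ACM*, 59(6).

Impagliazzo, R., Paturi, R., and Zane, F. (2001). Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4).

Lovász, L. (2012). *Large Networks and Graph Limits*. AMS.

Pearl, J. (2009). *Causality*, second edition. Cambridge University Press.

Schmidt, R. (1983). Ein Ordnungsbegriff für Graphen ohne unendliche Wege mit einer Anwendung auf n-fach zusammenhängende Graphen. *Archiv der Mathematik*, 40.

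Shen, Y., Choi, A., and Darwiche, A. (2016). Tractable operations for arithmetic circuits of probabilistic models. *NeurIPS*.

Tikka, S. and Karvanen, J. (2017). Simplifying probabilistic expressions in causal inference. *Journal of Machine Learning Research*, 18(36).

Vergari, A., Choi, Y., Liu, A., Teso, S., and Van den Broeck, G. (2021). A compositional atlas of tractable circuit operations for probabilistic inference. *NeurIPS*.

Wang, B. and Kwiatkowska, M. (2023). Compositional probabilistic and causal inference using tractable circuit models. *AISTATS*. arXiv:2304.08278.

Wang, B., Mauá, D. D., Van den Broeck, G., and Choi, Y. (2024). A compositional atlas for algebraic circuits. *NeurIPS*. arXiv:2412.05481.

Wang, Y. R., Hutchison, S., Leang, J., Howe, B., and Suciu, D. (2020). SPORES: Sum-product optimization via relational equality saturation for large scale linear algebra. arXiv:2002.07951.

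## A Normal Form Proofs

### A.1 Normalization

**Lemma 1.** *If $t$ is normal and $J\subseteq I$, then any product $t'$ of $J$-pieces of $t$ is normal.*

*Proof.* (N1) and (N2) are inherited. For (N3), let $s^\beta$ be a factor of $t'$. Let $J'$ and $J''$ be the sets of free indices of $s$ that are bound in $t'$ and in $t$, respectively. A $J'$-piece of $t'$ that is $s$, or a power of $s$, has the same free indices as $s$. All its neighbours in the graph of $t$ therefore lie in $J''$, so it is a $J''$-piece of $t$. By (N3) for $t$, it is the factor $s^\beta$ itself. ∎

*Proof of Proposition 1.* Every rule preserves the value on positive inputs. All bases remain normal, by Lemma 1 and (N2). Rules (R2) and (R3) replace a power by powers with smaller bases. Rules (R1) and (R4) introduce no base and remove a node from the graph.

Consider the multiset of sizes of the bases, in the multiset order, followed by the number of nodes. This pair decreases lexicographically, so the procedure terminates. When no rule applies, (N1)–(N3) hold. ∎

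A normal term is the product of its $\emptyset$-pieces, each of which is a normal prime or a power of one. Thus

$$
t=\prod_P P^{e_P(t)},\qquad [\![t]\!]=\prod_P[\![P]\!]^{e_P(t)}. \tag{1}
$$

Here $e_P(t)$ is either the number of pieces equal to $P$, or the exponent of the unique power with base $P$. By (N3), the two cases do not occur together. By (N2), the exponents determine $t$. The $P$ with $e_P(t)\ne0$ are the *prime factors* of $t$.

### A.2 Diagrams

Fix a finite set of constants and free indices, called *roots*. There are finitely many diagrams with a given number of atoms, so the series operations of Section 3.3 are well defined. Every diagram is uniquely a product of connected diagrams, its *components*.

A relation $H\sqsubseteq H'$ is witnessed by an *embedding*. This is an injective map between the graphs that preserves inputs and arguments, with roots left fixed. If $P$ is a normal prime, then $U_k(P)$ is connected and contains every free index of $P$, by induction on depth. Define

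$$
\operatorname{Age}(t)=\{H: H\sqsubseteq U_n(t)\text{ for some }n\}.
$$

**Lemma 2.**

- (a) *On inputs $1+\varepsilon\psi$, the Taylor series of $t$ in $\varepsilon$ is $\sum_Hc_H(t)\varepsilon^{|H|}H(\psi)$. This also holds if each block is averaged under an arbitrary distribution.*
- (b) *If $t$ is normal and $c_H(t)\ne0$, then $H\in\operatorname{Age}(t)$.*
- (c) *Distinct diagrams are linearly independent as functions of the real tables $\psi$ and the roots, when the blocks range over $\{0,1\}^d$ with $d$ arbitrary.*

*Proof.* Parts (a) and (b) follow by induction on $t$. For (b), note that each diagram in $([\![s]\!]-1)^n$ is a product of $n$ diagrams from $[\![s]\!]$.

For (c), take a nontrivial vanishing combination. By scaling $\psi$, assume that all its diagrams have equally many atoms. Choose $H$ among them with the most bound indices, and give distinct values to these indices and to the roots. The atoms of $H$ then form a monomial in the entries of $\psi$, and this monomial occurs in $H(\psi)$.

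It occurs in $H'(\psi)$ only if some substitution for the bound indices of $H'$ produces the atoms of $H$. Such a substitution must reach every bound index of $H$. By maximality it is a bijection between bound indices, so $H'=H$. The monomial therefore does not cancel, a contradiction. ∎

### A.3 Kernels

Let $P=\mathbb E_I[\cdots]$ be a normal prime of depth $d\ge1$. Its *kernel* $\ker P$ is the set of indices of $I$ that occur in a base of depth $d-1$. It is nonempty because $P$ is prime.

Leaving the kernel unbound gives a normal term, by Lemma 1. The prime factors of that term have depth at most $d-1$, since each power with a base of depth $d-1$ becomes a piece of its own. Each prime factor contains a kernel index, since $P$ is connected.

**Lemma 3.** *Let $P,P'$ be normal primes. For all sufficiently large $k$ and all $n$, if $U_k(P)\sqsubseteq U_n(P')$, then $\operatorname{depth}P\le\operatorname{depth}P'$. If the depths are equal and positive, every embedding maps $\ker P$ into $\ker P'$.*

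*Proof.* Let $\nu$ be the number of nodes of $U_1(P')$, and let $k>2\nu$.

*Claim.* Let $R,G$ be normal primes with $\operatorname{depth}R\le\operatorname{depth}G$, where $U_1(R)$ has at most $\nu$ nodes. Then the graph of $U_n(R)$ contains at most $\nu$ disjoint copies of the graph of $U_k(G)$.

We use induction on the depth of $R$. At most $\nu$ nodes of $U_n(R)$ lie outside the unfolded powers, so it suffices to show that every copy contains one of them. A copy that avoids them is connected, so it lies in one copy of $U_n(R')$ for a base $R'$ of $R$. Now $G$ has a base $G'$ with $\operatorname{depth}G'=\operatorname{depth}G-1\ge\operatorname{depth}R'$. Hence $U_n(R')$ contains $k>\nu$ disjoint copies of $U_k(G')$, contradicting the induction hypothesis. This proves the claim.

If $P$ were deeper than $P'$, then $U_k(P)$ would contain $k$ disjoint copies of $U_k(G)$ for a base $G$ at least as deep as $P'$. The claim excludes this.

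Now let both depths be $d\ge1$, and let $u\in\ker P$ occur in a base $G$ of depth $d-1$. Suppose that $u$ is mapped outside $\ker P'$. Its image lies in a component of the graph of $U_n(P')$ with $\ker P'$ deleted. That component is $U_n(R)$ for a normal prime $R$ of depth at most $d-1$.

At least $k-\nu>\nu$ of the copies of $U_k(G)$ have images avoiding $\ker P'$. They are connected and adjacent to $u$, so these images lie in $U_n(R)$. This contradicts the claim. ∎

### A.4 Non-Cancellation

**Lemma 4.** *The following hold for every $d\ge0$, every set of roots, all nonzero reals $\gamma_1,\dots,\gamma_r$, and every $k\ge1$.*

- **(A$_d$)** *Let $P_1,\dots,P_r$ be distinct normal primes of depth at most $d$. Then there is a connected $H\sqsupseteq U_k(P_1)$ with $\sum_i\gamma_ic_H(P_i)\ne0$.*
- **(B$_d$)** *Let $t_1,\dots,t_r$ be distinct normal terms whose prime factors have depth at most $d$. Then there is $H\sqsupseteq U_k(t_1)$ with $\sum_i\gamma_ic_H(t_i)\ne0$. Moreover, each component of $H$ contains $U_k(P)$ for some prime factor $P$ of some $t_i$.*

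*Proof.* We prove A$_0$, B$_0$, A$_1$, B$_1$, and so on, in this order.

**Proof of A$_d$.** Among the ages that contain $\operatorname{Age}(P_1)$, choose a maximal one, $\operatorname{Age}(P_j)$. It suffices to prove the statement for $P_j$ and all large $k$, since $U_k(P_j)$ eventually contains any given unfolding of $P_1$.

For large $k$, the diagram $U_k(P_j)$ lies in $\operatorname{Age}(P_i)$ only if the two ages are equal. By Lemma 2(b), the other $P_i$ contribute nothing at any $H\sqsupseteq U_k(P_j)$. So we may assume that all the ages are equal. By Lemma 3, so are the depths.

If the common depth is $0$, then $P_i$ is the largest element of its age. Hence $r=1$, and we take $H=P_1$, for which $c_H(P_1)=1$.

Otherwise, apply Lemma 3 in both directions. The kernels have equally many indices from each block, and the embeddings in that lemma map kernel *onto* kernel. Let $J$ be a set of new roots with the same number of indices from each block as the kernels. For each block-preserving bijection $\sigma:\ker P_i\to J$, let $t_{i,\sigma}$ be $P_i$ with its kernel unbound and renamed by $\sigma$. Put

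$$
\Phi=\sum_{i,\sigma}\gamma_i[\![t_{i,\sigma}]\!].
$$

The series $\Phi$ is invariant under block-preserving permutations of $J$. Also, $\mathbb E_J\Phi$ is a positive multiple of $\sum_i\gamma_i[\![P_i]\!]$.

Since $\mathbb E_Jt_{i,\sigma}=P_i$, terms with different $i$ are distinct. Collecting equal terms therefore leaves nonzero coefficients. Fix one $\sigma$ for $i=1$. By B$_{d-1}$, some $H'\sqsupseteq U_k(t_{1,\sigma})$ has a nonzero coefficient in $\Phi$, and each component of $H'$ contains an index of $J$.

Let $H=\mathbb E_JH'$. It contains the connected diagram $U_k(P_1)$, which includes all of $J$. Hence $H$ is connected.

It remains to show that $H$ does not cancel in $\mathbb E_J\Phi$. Suppose that $H''$ has a nonzero coefficient in $\Phi$ and $\mathbb E_JH''=H$. By Lemma 2(b), $H''\sqsubseteq U_n(t_{i,\sigma'})$ for some $i,\sigma',n$. We obtain embeddings

$$
U_k(P_1)\to\mathbb E_JH'\cong\mathbb E_JH''\to U_n(P_i).
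$$

Their composition maps kernel onto kernel, so the middle isomorphism maps $J$ onto $J$. Thus $H''$ is $H'$ with $J$ permuted, and it has the same coefficient in $\Phi$. The coefficient of $H$ in $\mathbb E_J\Phi$ is therefore a positive multiple of that of $H'$ in $\Phi$, and is nonzero.

**Proof of B$_d$.** Let $P_1,\dots,P_s$ be all prime factors of the $t_i$. For $\kappa\in\mathbb N^s$, put $U^\kappa=\prod_jU_k(P_j)^{\kappa_j}$. We will substitute for each connected diagram $H$ a power series

$$
\pi(H)=\sum_{\kappa\ne0}a_{H,\kappa}\,\xi^\kappa\in\mathbb R[[\xi_1,\dots,\xi_s]].
$$

For each $\kappa$, only finitely many $a_{H,\kappa}$ will be nonzero. So $\pi$ extends to a ring homomorphism on diagram series that commutes with binomial expansions. We require that

$$
\xi^\kappa\text{ occurs in }\pi(H)\text{ only if }H\sqsupseteq U^\kappa,\qquad\text{and}\qquad \pi[\![P_j]\!]=1+\xi_j\ \text{ for all }j. \tag{2}
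$$

If the first requirement holds for connected diagrams, it holds for their products, and hence for all diagrams.

We choose the $a_{H,\kappa}$ by induction on $|\kappa|$. The coefficient of $\xi^\kappa$ in $\pi[\![P_j]\!]$ is

$$
\sum_{H\text{ connected},\ H\sqsupseteq U^\kappa}a_{H,\kappa}\,c_H(P_j)+\epsilon_j,
$$

where $\epsilon_j$ comes from disconnected diagrams and is already determined. There are two kinds of $j$.

- If $U^\kappa\notin\operatorname{Age}(P_j)$, then both summands vanish by Lemma 2(b). The required coefficient is also $0$, since $\kappa$ is not the $j$-th unit vector.
- For the remaining $j$, the vectors $(c_H(P_j))_H$, indexed by connected $H\sqsupseteq U^\kappa$, are linearly independent. Indeed, given a nontrivial combination, apply A$_d$ to a prime in it, with an unfolding large enough to contain $U^\kappa$.

The equations for the $a_{H,\kappa}$ therefore have a finitely supported solution, which establishes (2).

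By (1),

$$
\pi\Big(\sum_i\gamma_i[\![t_i]\!]\Big)=\sum_i\gamma_i\prod_j(1+\xi_j)^{e_{P_j}(t_i)}. \tag{3}
$$

Let $\kappa^0_j=e_{P_j}(t_1)$ if this is in $\mathbb N$, and $\kappa^0_j=k$ otherwise. Then $U^{\kappa^0}=U_k(t_1)$.

Differentiate (3) $\kappa_j^0$ times in each $\xi_j$. The first summand survives. The surviving summands are nonzero multiples of products of powers of the $1+\xi_j$ with distinct exponent vectors, so they are linearly independent. Hence (3) has a nonzero coefficient at some $\kappa\ge\kappa^0$.

Some $H$ with $\sum_i\gamma_ic_H(t_i)\neq0$ thus has $\xi^\kappa$ in $\pi(H)$. By (2), $H\sqsupseteq U^\kappa\sqsupseteq U_k(t_1)$. Each component of $H$ has a nonzero image under $\pi$, so it contains some $U_k(P_j)$. ∎

*Proof of Proposition 2.* The first statement is B$_d$ with $r=1$. For the second, terms that agree on positive inputs have the same series, by Lemma 2(a) and (c). Distinct normal terms have different series, by B$_d$ with coefficients $1$ and $-1$. ∎

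## B The Algorithm for Guarded Terms

We prove part 1 of Theorem 1.

A *run* of a circuit selects one edge out of the layer at each vtree node. The edge at the root leaves the root sum node. At a non-leaf node, the selected edge leads to the product whose children are the sources of the two edges selected below. The weight of a run at $\mathbf v$ is the product of its edge weights and its leaf tables at $\mathbf v$. The circuit computes the sum of these weights. Call a run *live* at $\mathbf v$ if its weight is positive.

Suppose that the circuit is $\mathbf Q$-deterministic and that $\mathbf v,\mathbf v'$ agree on $\mathbf Q$. By induction from the root, we have:

> $(\dagger)$ Live runs at $\mathbf v$ and at $\mathbf v'$ select the same edge at every vtree node whose scope meets $\mathbf Q$.

An atom of a term $s$ is *present* at a vtree node $m$ if every power within $s$ that contains the atom has a free index whose block meets the scope of $m$. For each subterm $s$, with values $w$ for its free indices, we construct non-negative tables $W_m$ such that

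$$
s(w)=\sum_r\prod_m W_m(r_m,r_{pa(m)},w). \tag{4}
$$

Here $pa(m)$ is the parent of $m$, and this argument is omitted at the root. The tuple $r_m$ contains one edge at $m$ for each atom present at $m$. The table $W_m$ depends on $w$ only if $m$ is a leaf, and then only through the variables at that leaf. Since the term is fixed, all tables have polynomial size. We maintain the following invariant.

> If the summand for $r$ is positive at $w$, then each atom has a live run that agrees with $r$ wherever the atom is present. This run is live at some value of the atom's arguments that agrees with $w$ and the constants.

**Atoms.** Use the sum over runs. The table $W_m$ contains the edge weight, the indicator of consistency with the parent's edge and, at a leaf, the leaf table.

**Products.** Concatenate the tuples and multiply the tables at each vtree node.

**Averages.** An index consists of separate parts at the different leaves. Average each leaf table over its part. A positive summand afterwards was positive for some value of the index, so the invariant is preserved.

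**Powers.** Consider $s^\beta$. Call $m$ *open* if its scope meets the block of a free index of $s$. The other nodes form complete subtrees whose tables do not depend on $w$. Sum out their tuples $r_m$ from the bottom up. If the root is not open, this gives a number, which we raise to the power $\beta$.

Otherwise, each maximal subtree of non-open nodes gives a function of its parent's tuple, which we multiply into the parent's table. We obtain a representation (4) of $s$ in which only open nodes carry edges. It satisfies the invariant at these nodes, because each positive summand extends to a positive summand of the old representation.

For each $w$, at most one summand is now positive. To see this, take two positive summands, an atom $a$, and a guard $\mathbf Q$ of $a$ in $s$. The arguments of $a$ in $\mathbf Q$ are constants or free indices. So the invariant gives two live runs at assignments that agree on $\mathbf Q$. The scope of every open node meets $\mathbf Q$, so the runs agree there by $(\dagger)$. This holds for every atom, so the two summands coincide.

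Hence raising every nonzero table entry to the power $\beta$ gives a representation of $s^\beta$. The positive summands are unchanged, so the invariant is preserved.

**Output.** A representation (4) is a circuit. Take one sum node for each $m$ and each value of $r_{pa(m)}$, with one edge for each value of $r_m$.

The construction uses polynomially many additions, multiplications and fixed rational powers of non-negative numbers. In floating-point arithmetic, each operation increases the largest logarithmic error by at most a constant factor, plus one rounding error. Polynomially many bits therefore give relative error $2^{-b}$. ∎

## C Hardness of Unguarded Terms

We prove part 2 of Theorem 1. Suppose that $\mathcal S$ is nested, that the normal form $t$ is not guarded, and that the pipeline is tractable. Fix $k\ge2$. We will count $k$-cliques in polynomial time, with an exponent independent of $k$, contradicting $(\ast)$. Constants in $O(\cdot)$ may depend on $k$.

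### C.1 Locating the Hard Atoms

We first make two simplifications.

**We may assume that $t$ is closed.** Otherwise, take a new input $h$ with $\mathcal S(h)=\emptyset$. Multiply $t$ by an atom of $h$ that contains all free indices of $t$, with new indices in the other blocks, and average over these indices. The result can be computed from the pipeline's output circuit by Appendix B. It is still unguarded. It is also normal, because every piece either contains $h$ or is a piece of $t$.

**We may assume that every atom has a bound index of its own.** Add a *hidden* block that belongs to no set of $\mathcal S$. Replace each atom $f(\cdots)$ by $\mathbb E_uf(\cdots,u)$, for a new hidden index $u$. Pieces and guards correspond before and after this change, so the term remains normal and unguarded. An instance for the new term becomes one for the old term by averaging the hidden variables out of the leaf tables. This changes no $\mathbf Q$-support.

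Order the blocks so that every set in $\mathcal S$ is an initial segment, with the hidden block last.

**Lemma 5.** *There are an input $f$, a final segment $T$ of the blocks, a block $\mathbf B\in T$, and a diagram $H$ with $c_H(t)\ne0$, such that:*

- (a) *every $\mathbf Q\in\mathcal S(f)$ that contains a block of $T$ contains $\mathbf B$;*
- (b) *$H$ has $k$ distinct bound indices from $\mathbf B$, each occurring in an atom of $f$, which are joined to one another by paths whose indices all belong to blocks of $T$.*

*Proof.* Take a base $s$ that has a free index and an atom without a guard. Let $\mathbf F$ be the last block with a free index $u$ of $s$. In the connected graph of $U_1(s)$, take a shortest path from an atom containing $u$ to an unguarded atom $a$. All earlier atoms on the path are guarded, so all indices on the path belong to blocks after $\mathbf F$.

Let $f$ be the input of $a$. Let $\mathbf B$ be the first block in which $a$ has an index bound in $s$; this exists because of the hidden block. Let $T$ begin with the earlier of $\mathbf B$ and $\mathbf F$.

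A set $\mathbf Q\in\mathcal S(f)$ containing a block of $T$ contains $\mathbf B$ or $\mathbf F$. If it contained $\mathbf F$ but not $\mathbf B$, it would guard $a$. This proves (a).

Since $t$ is closed, $U_k(t)$ contains $k$ copies of $U_k(s)$ attached to one bound copy of $u$. Each has its own copy of the path, of $a$, and of the $\mathbf B$-index of $a$. Thus (b) holds for $U_k(t)$, and hence for the diagram $H\sqsupseteq U_k(t)$ given by Proposition 2. ∎

### C.2 Isolating a Multiplicative Function

Call the blocks outside $T$ *early*. The *label indices* of a closed diagram are its indices from early blocks, together with its indices from $\mathbf B$ that occur in an atom of $f$. Number the label indices of $H$ as $1,\dots,K$ and call them *marks*. Let $1,\dots,k$ be the indices from Lemma 5(b).

Give each early block, and also $\mathbf B$, a set of *labels*: its marks, its constants, and a *blank*. A *site* consists of:

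- a domain $\{0,1\}^d$ for the blocks of $T$, with a value for each of their constants;
- a positive rational table $g_\lambda$ over the blocks of $T$, for each input $g$ and each tuple $\lambda$ of non-blank labels. The tuple has one label for each early block and, if $g=f$, also one for $\mathbf B$.

The *tables of mark $j$*, for $j\le k$, are the tables $f_\lambda$ whose $\mathbf B$-label is $j$.

A site defines inputs for $t$ as follows. A value of an early block is a label. A value of $\mathbf B$ is a label together with a point of the domain. A value of any other block is a point. Each constant carries its own label, where applicable. The input $g$ equals $g_\lambda$ at the given points, or $1$ if $\lambda$ contains a blank.

In averages, points are uniform and independent of labels. Mark $j$ has probability $\rho_j$, and the blank takes the remaining probability in its block. For a site $\mathcal A$, define

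$$
D(\mathcal A)=\frac{\partial^K t}{\partial\rho_1\cdots\partial\rho_K}\Big|_{\rho=0}.
$$

The product $\mathcal A\otimes\mathcal A'$ of two sites concatenates their domains and multiplies corresponding tables. A *site term* is a term with inputs $g_\lambda$ and blocks $T$. Every closed site term $M$ satisfies

$$
M(\mathcal A\otimes\mathcal A')=M(\mathcal A)M(\mathcal A'), \tag{5}
$$

since products, powers and uniform averages all preserve this factorization.

Given distinct $j,j'\le k$, write $\mathcal A^{xy}$ for the site obtained from $\mathcal A$ by replacing the tables of $j$ with $1$ if $x=0$, and the tables of $j'$ with $1$ if $y=0$. Thus $\mathcal A^{11}=\mathcal A$.

**Lemma 6.** *There are a closed site term $M$, sites $\mathcal A_1,\dots,\mathcal A_r$, and real algebraic numbers $\eta_1,\dots,\eta_r$ such that:*

- (a) *$M(\mathcal A)=\sum_l\eta_lD(\mathcal A_l\otimes\mathcal A)$ for every site $\mathcal A$;*
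- (b) *for all distinct $j,j'\le k$, some site $\mathcal A$ has $M(\mathcal A^{11})M(\mathcal A^{00})\ne M(\mathcal A^{10})M(\mathcal A^{01})$.*

*Proof.* **Step 1: $D$ is a combination of site terms.** Fix labels for the free indices of a subterm of $t$. We claim that each of its Taylor coefficients in $\rho$ at $0$ is a finite rational combination of site terms, and that its constant coefficient is a single site term.

This is clear for atoms and is preserved by products. An average over labels is a finite sum with weights affine in $\rho$, and only the blank contributes at $\rho=0$. For a power whose base $s$ has constant coefficient $s_0$, expand $s^\beta=s_0^\beta(1+(s-s_0)/s_0)^\beta$. This proves the claim.

Hence $D=\sum_i\gamma_iM_i$ for closed site terms $M_i$. After merging terms, assume that the $M_i$ are distinct functions of the site and that all $\gamma_i\ne0$.

**Step 2: one of these terms contains $H$.** Put $g_\lambda=1+\varepsilon\psi_{g,\lambda}$. The inputs of $t$ then have the form $1+\varepsilon\psi$, with $\psi=0$ whenever $\lambda$ contains a blank. Expand $t$ by Lemma 2(a).

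In a diagram $H'$, every label index must receive a mark $j$, and it then contributes a factor $\rho_j$. The coefficient of $\rho_1\cdots\rho_K$ therefore comes from the block-preserving bijections $\sigma$ between the label indices of $H'$ and the marks. Let $H'_\sigma$ be the resulting diagram of site tables, in which the early indices have been replaced by their labels. By Lemma 2(c),

$$
\sum_i\gamma_i[\![M_i]\!]=\sum_{H'}c_{H'}(t)\sum_\sigma H'_\sigma .
$$

Identities for rational tables extend to real tables by continuity, so the lemma applies.

The diagram $H'$ can be read off from $H'_\sigma$. So the coefficient of $H_{\rm id}$ on the right is a positive multiple of $c_H(t)$, and is nonzero. Choose $M$ among the $M_i$ with $c_{H_{\rm id}}(M)\neq0$.

**Step 3: proof of (a).** Dedekind's lemma states that distinct homomorphisms from a semigroup to the nonzero reals are linearly independent. By (5), it applies to the $M_i$. So there are sites $\mathcal A_l$ for which the matrix $(M_i(\mathcal A_l))$ is invertible. Choose the $\eta_l$ so that $\sum_l\eta_l\gamma_iM_i(\mathcal A_l)$ is $1$ for $M_i=M$ and $0$ otherwise. Then (a) follows from (5).

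**Step 4: proof of (b).** Suppose that equality holds for all sites. Let $M^{xy}$ be $M$ with the atoms of the replaced tables deleted. By Lemma 2(a) and (c),

$$
[\![M]\!]=[\![M^{10}]\!]\,[\![M^{01}]\!]\,[\![M^{00}]\!]^{-1}.
$$

No diagram on the right has a component that contains both a table of $j$ and a table of $j'$. By Lemma 5(b), $H_{\rm id}$ has such a component. This contradicts $c_{H_{\rm id}}(M)\ne0$. ∎

All objects in Lemma 6 depend only on the pipeline, the specification and $k$. They are built into the reduction.

### C.3 Counting Cliques

Take a graph on $N$ vertices. By adding isolated vertices, assume that $N$ is a power of two. We construct a site $\mathcal C[v]$ for each tuple $v=(v_1,\dots,v_k)$ of vertices. The tables of mark $j\le k$ will depend only on $v_j$, and all other tables will be independent of $v$.

Fix $j<j'$ and a site $\mathcal A$ from Lemma 6(b). Put

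$$
m_{xy}=M(\mathcal A^{xy}),\qquad \theta=\frac{m_{11}m_{00}}{m_{10}m_{01}}\ne1.
$$

Call an ordered pair of vertices *active* if it is adjacent and $\theta>1$, or if it is non-adjacent and $\theta<1$. Equal vertices count as non-adjacent.

For each ordered pair $(u,u')$, let $x=\mathbb 1[v_j=u]$ and $y=\mathbb 1[v_{j'}=u']$. If the pair is active, take the two sites $\mathcal A^{xy}$ and $\mathcal A^{00}$. Otherwise take $\mathcal A^{x0}$ and $\mathcal A^{0y}$. The product of their $M$-values is $m_{x0}m_{0y}$, times $\theta^{xy}$ if the pair is active.

The product of $m_{x0}m_{0y}$ over all $N^2$ pairs does not depend on $v$. So the product of all these $M$-values is a known constant, multiplied by $\min(\theta,1/\theta)<1$ exactly when $v_j$ and $v_{j'}$ are non-adjacent.

Do this for all $j<j'$, repeat every site $O(\log N)$ times, and let $\mathcal C[v]$ be the product of all the sites. It has $n=O(N^2\log N)$ factors. With enough repetitions, (5) gives a known number $c_0\ge2^{-O(n)}$ such that

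$$
\Big|\,c_0^{-1}\sum_vM(\mathcal C[v])-\#\{\text{ordered }k\text{-cliques}\}\Big|<\tfrac14 .
$$

By Lemma 6(a), it now suffices to compute $\sum_vD(\mathcal A_l\otimes\mathcal C[v])$, for each $l$, to a suitable absolute accuracy $2^{-O(n)}$.

**From the sum to a derivative.** Split each mark $j\le k$ into $N$ labels $(j,u)$, each with probability $\rho_j/N$. Give $(j,u)$ the tables that $j$ has in $\mathcal A_l\otimes\mathcal C[v]$ when $v_j=u$. Also allow the labels of constants to have a common probability $\rho_0$. Let $\tau(\rho_0,\dots,\rho_K)$ be the resulting value of $t$. By the chain rule,

$$
\partial_1\cdots\partial_K\tau(0)=N^{-k}\sum_vD(\mathcal A_l\otimes\mathcal C[v]).
$$

**From the derivative to values.** All input values lie between $2^{-O(n)}$ and $2^{O(n)}$. By induction on $t$, so do the values of all subterms. By the same induction and the chain rule, their derivatives in $\rho$ of order at most $K+1$ are bounded by $2^{O(n)}$, uniformly over valid probabilities.

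For $A\subseteq\{1,\dots,K\}$, let $\tau_A$ be the value of $\tau$ with $\rho_j=\delta$ for $j\in A\cup\{0\}$ and $\rho_j=0$ otherwise. The finite difference

$$
\delta^{-K}\sum_A(-1)^{K-|A|}\tau_A
$$

is the average of $\partial_1\cdots\partial_K\tau$ over a cube within distance $O(\delta)$ of $0$. It is therefore within $\delta\,2^{O(n)}$ of the derivative at $0$. So it suffices to take $\delta=2^{-O(n)}$ small enough, and to compute each of the $2^K$ numbers $\tau_A$ with precision $b=O(n)$.

**From values to circuits.** We realize $\tau_A$ as an instance of Problem 1. For each factor site, give every block of $T$ the binary variables of that site's domain. Give each early block, and also $\mathbf B$, a further $L+\log_2N+O(1)$ binary *head variables*, where $L=O(n)$.

The label is blank unless the first $L$ head variables are all zero. In that case the remaining ones name a constant or a mark in $A$, together with a vertex that is used only for marks $j\le k$. Unused names give the blank. Uniform head variables then produce the required probabilities, with $\delta=2^{-L-O(1)}$. Each constant is assigned a head value encoding its own label, where applicable, and its values in the sites.

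The vtree is a right-linear spine. It carries first the head variables of the early blocks in block order, then those of $\mathbf B$, and then one subtree for each factor site. Each such subtree is right-linear, with its variables in block order.

The circuit for an input $g$ reads the early head variables as a decision diagram. If $g=f$, it also reads the head variables of $\mathbf B$. Otherwise it skips them, using constant leaves and single-child sum nodes. Once the labels are known, it takes a product of decision trees for the corresponding tables, one for each factor site. There are $O(N)$ label tuples, so the circuits have size $O(Nn)$. They are positive.

It remains to check the specification. Every sum node with more than one child tests a variable. It is therefore $\mathbf Q$-deterministic whenever $\mathbf Q$ contains that variable. There are two cases.

- The node tests an early head variable or a site variable. This variable belongs to the first block in the node's scope. Every initial segment that meets the scope contains it.
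- The node tests a head variable of $\mathbf B$. Then it belongs to the circuit for $f$, and its scope lies within the blocks of $T$. By Lemma 5(a), every $\mathbf Q\in\mathcal S(f)$ that meets the scope contains $\mathbf B$.

Thus $O(1)$ instances of Problem 1, each of size $O(N^3\log N)$ up to logarithmic encoding factors, determine the number of $k$-cliques. The remaining work is arithmetic with fixed algebraic numbers to $O(n)$ bits. The total time is $O(N^c)$ with $c$ independent of $k$, contradicting $(\ast)$. ∎
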